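# Probability estimation for sliced low-weight polytopes via tilting, modular thinning, and resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper estimates, with relative error $\epsilon$, the probability that $m$ independent Bernoulli variables with parameters in $[1/T,1-1/T]$ satisfy $t$ linear constraints with integer coefficients of magnitude at most $\gamma$, together with one inequality with arbitrary integer weights. The scheme of Chandra and Tawarmalani (Math Program 196:309–345, 2022) uses on the order of $m^{t+3}$ arithmetic operations. We remove $t$ from the exponent of $m$. First, we compute a product distribution under which the event is not too rare. Second, we show that a dynamic program needs only those partial sums that lie in prescribed residue classes. When the $t$ constraints are equations, this gives a deterministic scheme whose cost is $(3t\gamma)^{O(t^2)}(\ln 4T)^{O(t)}$ times a polynomial of absolute degree. Third, for equations and inequalities alike, we give a randomized scheme and an approximate sampler. For fixed $t$ and $\gamma$, their expected cost is $m\epsilon^{-2}$ up to factors polylogarithmic in $m$, $T$, $1/\epsilon$, and the largest weight. The price is a worse dependence on $\gamma$, $\ln T$, and $1/\epsilon$.

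**Keywords** Approximate counting and sampling · Knapsack constraint · Fixed-parameter algorithms · Exponential tilting · Network reliability

**Mathematics Subject Classification** 68W25 · 68W20 · 90C10 · 60F10

## 1 Introduction

We study the probability $Z=\Pr(\mathbb X\in S)$, where $\mathbb X$ has independent Bernoulli coordinates and

$$S=\{x\in\{0,1\}^m:\ x\in\mathcal L,\ w^\intercal x\ge C\}. \tag{1}$$

The polytope $\mathcal L\subseteq[0,1]^m$ is given by $t$ constraints with coefficients of magnitude at most $\gamma$, while the weights satisfy $|w_i|\le W$ for a possibly huge $W$. Chandra and Tawarmalani [2] call such a set a *sliced low-weight polytope* (SLWP). Unions of SLWPs cover the scenarios in which an affine policy fails, for example the link failures that overload a network. Computing $Z$ exactly is #P-hard. When $\mathcal L$ is given by equations, Theorem 3 of [2] approximates $Z$ deterministically in time

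$$O(\epsilon^{-1}m^{t+3}\gamma^t\ln T), \tag{2}$$

where $T$ bounds the denominators of the Bernoulli parameters and $\gamma$ is measured as the range of the coefficients. Their sampler has a setup cost larger by a factor $m$.

Without side constraints and under the uniform distribution, the problem is that of counting knapsack solutions [7, 9, 10, 11]. For this case, Jin, Park, and Saha give a deterministic $\tilde O(m^{2.4}\epsilon^{-1.4})$ scheme [16] and a randomized $\tilde O(m\epsilon^{-2})$ scheme [17]. Chen, Ma, Mao, and Zhang [3] reach randomized time $O_\delta(m+\epsilon^{-1-\delta})$, and also obtain additive estimates under one cardinality constraint. We do not improve these bounds for that case.

With side constraints, the relative-error methods known to us keep a state for every partial sum of the $t$ rows. This is true of [2] and of the small-space sources of Gopalan et al. [11], and it costs a factor $m^t$. The same factor appears in the recent exact algorithm of Dadush et al. [6] for counting nonnegative integer solutions of $t$ equations. Optimization avoids the factor through proximity [4, 8], but proximity locates one solution and does not account for all of them.

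We show that the factor $m^t$ is unnecessary. In Sect. 2, we construct a product distribution that dominates the conditional distribution on $S$. In Sect. 3, we split the variables along a tree and keep one residue class of partial sums at each node. For equations, this yields a deterministic scheme (Theorem 1) with running time

$$(3t\gamma)^{O(t^2)}(\ln 4T)^{O(t)}\,(m\epsilon^{-1}\ln 2W)^{O(1)}.$$

In Sect. 4, we admit inequalities and replace the tables by samples. The resulting randomized scheme (Theorem 2) has expected running time

$$(3t\gamma)^{O(t^2)}\big(\ln(4mT/\epsilon)\big)^{O(t)}\; m\,\big(\epsilon^{-2}+(\ln 2W)^{O(1)}\big).$$

To our knowledge, these are the first schemes for SLWPs in which the exponent of $m$ does not grow with $t$. They are weaker than (2) when $\gamma$, $\ln T$, $\ln W$, or $1/\epsilon$ is a large power of $m$; Remark 1 gives a smaller, randomized gain in that range. Section 5 specializes the results to network reliability. The longer proofs are in the appendices.

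**Notation:** We write $[m]=\{1,\dots,m\}$ and take $m\ge2$ and $\epsilon\in(0,1)$. A vector $q\in[0,1]^m$ also denotes the product distribution with these means, with mass function $q(x)$ and expectation $\mathbb E_q$. For a finite measure $\nu$, $|\nu|$ is its total mass and $\nu(g)=\int g\,d\nu$. Constants in $O(\cdot)$ are absolute. Time is the number of arithmetic operations, where comparisons, rounding, $\exp$, $\ln$, and uniform random draws have unit cost. We do not analyze bit complexity.

## 2 A dominating product distribution

We assume throughout that:

**(A1)** $\mathbb X$ has a product distribution $p$ with $1/T\le p_i\le 1-1/T$ for all $i$.

**(A2)** $\mathcal L$ consists of the $x\in[0,1]^m$ that satisfy $t\ge1$ constraints, each of the form $A_jx=b_j$ or $A_jx\le b_j$. The data $A,b,w,C$ are integral, $|A_{ji}|\le\gamma$, and $|w_i|\le W$, where $\gamma,W\ge1$.

Without loss of generality, $|b_j|\le m\gamma+1$ and $|C|\le mW+1$. Define

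$$\Gamma=(3t\gamma)^t,\qquad \lambda=\ln(4mT),\qquad H=c_0\Gamma^3\ln^2(4mT/\epsilon),$$

where $c_0$ is a large absolute constant. A quantity is *moderate* if it is at most $H^{O(t)}\exp\big(O(\Gamma^3\ln^2(4mT/\epsilon))\big)$, with implied constants independent of $c_0$. We choose $c_0$ so that every moderate quantity arising below is at most $e^{H/100}$.

A *type* is a maximal set of variables with the same column of $A$. There are at most $\Gamma$ types, and every subdeterminant of $A$ has magnitude at most $\Gamma/3$.

**Proposition 1** *In time $m(H\ln 2W)^{O(1)}+\Gamma^{O(t)}$, we can deterministically either verify that $S=\emptyset$, or find a point of $S$ and a vector $q\in[\frac1{4m},1-\frac1{4m}]^m$ such that*

$$p(x)\le e^{O(\Gamma^3\lambda^2)}\,Z\,q(x)\qquad\text{for all }x\in S. \tag{3}$$
□

The distribution $q$ is a slightly smoothed exponential tilt of $p$. Tilting is classical, and [3, 17] use it for knapsack counting. With side constraints, the tilt suggested by the linear relaxation can fail: a parity condition may force a large loss of weight that the relaxation does not see. We correct for this by raising $C$ by the integrality gap of $\max\{w^\intercal x:x\in\mathcal L\}$.

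From now on, $S\ne\emptyset$ and $q$ is as in Proposition 1. We write $\ln(p(x)/q(x))=\rho_0+\rho^\intercal x$, where $|\rho_i|\le\lambda$ for $i\in[m]$.

## 3 Probability estimation via modular thinning

Consider $t$ equations $Ax=b$ in $n$ binary variables, with coefficients of magnitude at most $\gamma$, under a product distribution $q$ with means in $(0,1)$. We take $n=m$ in Sect. 3.1 and $m\le n\le(2t+1)m$ in Sect. 4. For $U\subseteq[n]$, let $V(U)=\sum_{i\in U}q_i(1-q_i)$.

We first change coordinates. Scan the types in order of decreasing $V$, and select each type whose column is linearly independent of those already selected. Call the selected types $\tau_1,\tau_2,\dots$, and let $V_j=V(\tau_j)$. Complete their columns with unit vectors to a nonsingular $t\times t$ matrix $B$, setting $\tau_j=\emptyset$ and $V_j=0$ for the added columns. Multiplying the system by the adjugate of $B$ gives an equivalent system $\tilde Ax=\tilde b$. By Cramer's rule and the order of the scan:

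- the entries of $\tilde A$ are integers of magnitude at most $\Gamma$;
- the variables in $\tau_j$ have column $(\det B)e_j$;
- row $j$ vanishes on every type $\tau$ with $V(\tau)>V_j$.

Let $P=|\det B|+1\le\Gamma$, which is coprime to $\det B$. For $d\ge0$, let $M_{d,j}$ be the largest power of $P$ that is at most $\max\{1,(2^{-d}V_j/H)^{1/2}\}$. Put $G_d=\prod_j\mathbb Z/M_{d,j}\mathbb Z$ and $J=\lceil\log_2n\rceil$. Then $M_{d+1,j}$ divides $M_{d,j}$, $|G_d|\le n^t$, the group $G_d$ is trivial for $d\ge J$, and

$$(2^{-d}V_j)^{1/2}\le\Gamma\sqrt H\,M_{d,j}. \tag{4}$$

**Definition 1** A *labeled tree* is a binary tree, with all leaves at depth at least $J$, in which each node $u$, of depth $d(u)$, has a possibly empty set $U_u\subseteq[n]$ and a label $c_u\in G_{d(u)}$. The root has set $[n]$ and label $\tilde b$. The sets of the two children of $u$ partition $U_u$, and their labels add up to $c_u$ in $G_{d(u)+1}$.

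Let $x_u$ be $x$ with the entries outside $U_u$ set to zero. We call $\tilde Ax_u$ the *state* of $u$, and say that $x$ *matches* $u$ if $\tilde Ax_u\equiv c_u$. The *window* of $u$ is given by

$$|\tilde A_j(x-q)_u|\le 3\Gamma^3H\,M_{d(u),j}\qquad\text{for all } j\in[t]. \tag{5}$$

At most $(6\Gamma^3H+1)^t=H^{O(t)}$ matching states lie in a window. Suppose that the sum on the left of (5) has independent centered terms and variance at most $4\Gamma^5HM_{d(u),j}^2$. Its terms are bounded by $\Gamma$, so Bernstein's inequality gives

$$\Pr\big(\text{row } j \text{ violates (5)}\big)\le2e^{-H}. \tag{6}$$

We will count only the vectors that match every node, and compensate with the weight

$$\chi(x)=\mathbb 1[x\text{ matches all nodes}]\prod_{u\text{ internal}}|G_{d(u)+1}|.$$

Keeping one residue class of partial sums is the idea of the representation technique of Howgrave-Graham and Joux [15]. There, one solution has to survive. Here, the total weight of the survivors has to be correct.

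For a node $u$ of depth $d$ with children $l$ and $r$, the *merge* of measures $\nu_l$ and $\nu_r$ is

$$\nu_u=\frac{|G_d|}{|G_{d+1}|}\,\mathbb 1[\tilde Ax_u\equiv c_u]\;\nu_l\otimes\nu_r. \tag{7}$$

Let $\nu_u^*$ be the measures obtained from (7) by starting with the marginals of $q$ at the leaves. By induction, $\nu^*_{\rm root}=|G_0|\chi q$.

The *random tree* is complete of depth $J$. Each variable goes to an independent uniform leaf, and the left children receive independent uniform labels. A *half-level* is the set of all left children, or of all right children, at one depth.

**Lemma 1** *The random tree has the following properties.*

*(i) If a fixed function $f:\{0,1\}^n\to[0,1]$ vanishes unless $\tilde Ax=\tilde b$, then $\mathbb E\,|\mathbb E_q[f\chi]-\mathbb E_qf|\le e^{-3H}$.*

*(ii) For a half-level $\mathcal A$, let $\nu^*_{\mathcal A}=\bigotimes_{u\in\mathcal A}\nu_u^*$. Let $\Lambda$ be the density, with respect to $\nu^*_{\mathcal A}$, of the marginal of $\chi q$ on the variables of $\mathcal A$. Then $\mathbb E\,\nu^*_{\mathcal A}(\Lambda\mathbb 1[\Lambda>2])\le e^{-3H}$.* □

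By (3), the additive error in (i) will be negligible relative to $Z$. Part (ii) says that the nodes of a half-level remain nearly independent. We use it in Sect. 4.

### 3.1 A deterministic scheme

We need the sparsification used in [2, 10]. Consider a measure on the integers with total mass at most one and atoms of mass at least $T^{-m}$, and let $\delta\in(0,1)$. Group the support points by the integer part of $\log_{1+\delta}$ of their upper tails, and move each point to the largest point of its group. No upper tail decreases, none grows by more than a factor $1+\delta$, and $O(m\lambda/\delta)$ points remain.

A good tree can be built one type at a time. The following lemma involves only a single count, so its running time has no exponent $t$. Here $n=m$.

**Lemma 2** *Let $U\subseteq[m]$, let $M\ge2$ be an integer with $V(U)\ge HM^2$, and let $\eta\in(0,1)$ with $1/\eta=O(tm/\epsilon)$. In time $(mH/\eta)^{O(1)}$, we can deterministically find $I\subseteq U$ such that*

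$$|V(I)-V(U)/2|\le\sqrt{V(U)} \tag{8}$$

*and the following holds for some $\mathcal E\subseteq\{0,1\}^U$ with $q(\mathcal E)\le e^{-H/2}$. For every residue $r$ modulo $M$ and every function $\psi(x)=a(\sum_Ux_i)\,\mathbb 1[\sum_Uw_ix_i\ge c]$ with $a\ge0$,*

$$\Big|\mathbb E_p\Big[\psi\cdot\Big(M\,\mathbb 1\big[\textstyle\sum_Ix_i\equiv r\big]-1\Big)\Big]\Big|\le\eta\,\mathbb E_p\psi+M\,\mathbb E_p[\psi\mathbb 1_{\mathcal E}]. \tag{9}$$

*When $c=-\infty$, (9) also holds with $q$ in place of $p$.* □

For the next result we assume that:

**(A3)** All $t$ constraints defining $\mathcal L$ are equations.

**Theorem 1** *Under (A1)–(A3), a deterministic algorithm computes $\hat Z$ with $|\hat Z-Z|\le\epsilon Z$ in time*

$$(3t\gamma)^{O(t^2)}(\ln 4T)^{O(t)}\,(m\epsilon^{-1}\ln 2W)^{O(1)}.$$
□

If $T\le m^{O(1)}$, then $(\ln 4T)^{O(t)}\le(2t)^{O(t)}m$. The scheme is then fixed-parameter tractable in $(t,\gamma)$ and fully polynomial in the remaining input.

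## 4 Near-linear time via resampling

### 4.1 Replacing inequalities by equations

Summing over all right-hand sides would restore the factor $m^t$. Instead, we group the values of the slacks $s_j=b_j-A_jx$ into intervals.

Starting at $\alpha=0$, partition the nonnegative integers into consecutive intervals $[\alpha,\alpha+\sigma]$ with $\sigma=\min\{\lfloor\alpha/2\rfloor,\lfloor\sqrt m\rfloor\}$. For an inequality row, retain the $O(\ln m+\gamma\sqrt H)$ intervals that come within $\gamma\sqrt{mH}$ of $\mathbb E_qs_j$. For an equation, retain only $[0,0]$. A *piece* chooses a retained interval $[\alpha_j,\alpha_j+\sigma_j]$ for every row. There are $H^{O(t)}$ pieces. By Hoeffding's inequality and (3), the points of $S$ that lie in no piece have total probability at most $e^{-H}Z$.

Fix a piece. For row $j$, add $2\sigma_j^2$ variables with weight zero and $q$-mean $1/2$, and let $\xi_j$ be their sum. Write $y$ for $x$ extended by these variables, and impose

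$$A_jx+\xi_j=b_j-\alpha_j+\sigma_j^2\qquad\text{for all }j\in[t]. \tag{10}$$

Thus $s_j=\alpha_j+\xi_j-\sigma_j^2$. Let $\beta_j(k)=\Pr(\xi_j=\sigma_j^2+k)$. This is largest at $k=0$, and $\beta_j(0)\ge1/(2m+1)$. For $0\le k\le\sigma_j$,

$$\beta_j(k)/\beta_j(0)\ge\exp\big(-k^2/(\sigma_j^2-k+1)\big)\ge e^{-4/3}>1/4.$$

Define two functions that vanish unless $x\in S$ and (10) holds, and otherwise equal

$$f(y)=\frac{p(x)}{q(x)}\prod_j\frac{\mathbb 1[0\le\xi_j-\sigma_j^2\le\sigma_j]}{\beta_j(\xi_j-\sigma_j^2)},\qquad f^+(y)=\frac{p(x)}{q(x)}\prod_j\frac1{\beta_j(0)}.$$

For a function $g$ of $x$, $\mathbb E_q[fg]$ is the contribution of the piece to $\mathbb E_p[g\mathbb 1_S]$. Moreover, $\mathbb E_qf^+\le Z$. By (3), $\|f\|_\infty/Z$ and $\|f^+\|_\infty/Z$ are moderate.

Let $\phi_0(y)=\rho^\intercal x$ and $\phi_j(y)=\xi_j/\sigma_j$, with $\phi_j=0$ if $\sigma_j=0$. We apply Sect. 3 to the system (10). We say that $y'_u$ *dominates* $y_u$ if the two have the same state, $w^\intercal y'_u\ge w^\intercal y_u$, and $\|\phi(y_u')-\phi(y_u)\|_\infty\le2$. If $y'$ arises from $y$ by such a replacement, then

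$$f(y)\le\kappa f^+(y'),\qquad\text{where }\kappa=e^24^t. \tag{11}$$

Indeed, suppose $f(y)>0$. Then $y'$ satisfies (10) and the weight inequality, and its slacks are at least $\alpha_j-2\sigma_j\ge0$ (and zero in the equations). So $x'\in S$, and (11) follows from the bounds on $\phi_0$ and $\beta_j$.

### 4.2 The algorithm

Algorithm 1 is a form of divide-and-conquer sequential Monte Carlo [19]. It stores each $\nu_u$ as a list of weighted points and uses three subroutines.

1. BLOCK($\nu_u$): Group the points into *strata* by their state and by $\lfloor\phi(y_u)\rfloor$. Sort each stratum by decreasing $w^\intercal y_u$, and let $F(y_u)$ be the cumulative mass in the stratum up to and including $y_u$. The points of a stratum with the same $\lceil\log_2F(y_u)\rceil$ form a *block*.
2. RESAMPLE($\nu_u$): Replace each block $\mathcal B$ by $N$ independent draws from $\nu_u$ conditioned on $\mathcal B$, each with mass $\nu_u(\mathcal B)/N$.
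3. PRUNE($\nu_u$): Delete the points with mass below $e^{-H}$ and those that violate (5). Also delete those with $|\phi_k((y-q)_u)|>\sqrt H\,\|\phi_k\|_{u}$ for some $k$, where $\|\phi_k\|_u$ is the Euclidean norm of the coefficients of $\phi_k$ on $U_u$.

A merge is not expanded. Its blocks are the products of a block of $\nu_l$ and a block of $\nu_r$ that pass the congruence in (7).

**Algorithm 1** Weighted sample for one piece

1. Draw the random tree for (10).
2. For $d=J,J-1,\dots,0$, do the following, completing each operation at all nodes $u$ of depth $d$ before starting the next.
   - If $d=J$, let $\nu_u$ be the marginal of $q$ on $U_u$. Otherwise, form the merge (7) and RESAMPLE.
   - PRUNE, BLOCK, RESAMPLE.
   - PRUNE, BLOCK.
3. Return the measure $f\nu_{\rm root}/|G_0|$, projected onto $x$.

If $|\nu_u|>e^H$ at any time, the algorithm stops and returns the zero measure.

The tree has about $n$ nodes, so one might expect $N$ to grow linearly with $n$. It does not. The variance introduced at a node is controlled by the relative entropy that the target event induces there, and these entropies add up to $O(H)$ on each level.

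**Theorem 2** *Assume (A1) and (A2). Run Algorithm 1 on every piece with a suitable $N=H^{O(t)}\epsilon^{-2}$, and let $\pi$ be the sum of the outputs. Then $\pi$ is supported on $S$ and, for every fixed $g:\{0,1\}^m\to[0,1]$,*

$$\mathbb E\,\big|\pi(g)-\mathbb E_p[g\mathbb 1_S]\big|\le\epsilon Z.$$

*The expected time, including the computation of $q$, is*

$$(3t\gamma)^{O(t^2)}\big(\ln(4mT/\epsilon)\big)^{O(t)}\;m\,\big(\epsilon^{-2}+(\ln 2W)^{O(1)}\big).$$

*The points of $\pi$ are stored through pointers, and each can be written out in time $O(tm)$.* □

### 4.3 Counting, sampling, and unions

**Corollary 1** *Under (A1) and (A2), within the expected time of Theorem 2, we can estimate $Z$ with relative error $\epsilon$ and success probability at least $3/4$. If $S\neq\emptyset$, we can also generate a point of $S$ whose distribution is within total variation distance $\epsilon$ of $p(\cdot\mid S)$.*

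*Proof* Use accuracy $\epsilon/4$. The first claim is Markov's inequality for $g=1$. For the second, draw from $\pi/|\pi|$, or return the point from Proposition 1 if $\pi=0$. Given $\pi$, the probability of an event $E$ differs from $\pi(E)/Z$ by at most $\big||\pi|-Z\big|/Z$. Now apply Theorem 2 with $g=1$ and $g=\mathbb 1_E$. □

The estimator of Karp, Luby, and Madras [18] extends this to unions.

**Corollary 2** *Assume (A1), let $S_1,\dots,S_L$ satisfy (A2), and let $\mathcal F\subseteq\bigcup_lS_l$. We can estimate $\Pr(\mathcal F)$ with expected error at most $\epsilon\Pr(\bigcup_lS_l)$ by applying Theorem 2 to each $S_l$ with accuracy $\epsilon/(2L)$, and testing $\lceil4L^2/\epsilon^2\rceil$ points for membership in $\mathcal F,S_1,\dots,S_L$.*

*Proof* Let $\pi_l$ be the output for $S_l$, and let $g_l$ be the indicator of $\mathcal F\setminus\bigcup_{k<l}S_k$. Then $\sum_l\pi_l(g_l)$ has at most half the allowed expected error. Estimate this sum by drawing pairs $(l,x)$ in proportion to $\pi_l(x)$. The conditional standard deviation is at most $\frac{\epsilon}{4L}\sum_l|\pi_l|$, and $\mathbb E\sum_l|\pi_l|\le2L\Pr(\bigcup_lS_l)$. □

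**Remark 1** Under (A3), the random ordering used for knapsack optimization in [13] gives a gain for every $\gamma$, $T$, and $\epsilon$. Permute the variables uniformly and fix $x\in S$. By Hoeffding's inequality for sampling without replacement [14], with probability at least $1-\epsilon/4$, the $i$th partial sum of row $j$ lies within $\gamma\sqrt{2m\ln(8tm/\epsilon)}$ of $ib_j/m$ for all $i$ and $j$. Restricting the dynamic program of [2] to these states therefore loses at most $\epsilon Z$ with probability at least $3/4$. This replaces the factor $(m\gamma)^t$ in (2) by $O\big(\gamma\sqrt{m\ln(8tm/\epsilon)}\big)^t$. □

## 5 Case study: network reliability

In the application of [2], $x_i=1$ indicates that link $i$ fails, and the scenarios of interest satisfy $\sum_ix_i=\mathfrak b$. The scenarios in which a rational affine routing policy overloads a given link form an SLWP with $t=\gamma=1$. For $\mathfrak b=m/2$, the specialized bound of [2, Theorem 2] is $O(\epsilon^{-1}m^4\ln T)$. Corollary 1 gives expected time $m\epsilon^{-2}(\ln(4mTW/\epsilon))^{O(1)}$ for every $\mathfrak b$, also when the links have different failure probabilities. Corollary 2 applies to the union over all links, and to the subset of scenarios that no routing can handle. These are asymptotic statements. The constants are large, and we report no computations.

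## 6 Conclusions

We showed that the number of low-weight constraints need not appear in the exponent of $m$. For equations, this holds deterministically. With randomization, and for fixed $t$ and $\gamma$, the dependence on $m$ is linear up to logarithmic factors, for inequalities as well. We do not know whether the factor $(\ln 4T)^{O(t)}$ can be replaced by a polynomial of absolute degree.

## A List of assumptions

1. Proposition 1, Theorem 2, and the corollaries assume independent Bernoulli variables with parameters in $[1/T,1-1/T]$ (A1), and $t$ low-weight constraints with one general inequality (A2).
2. Theorem 1 and Remark 1 also assume that the low-weight constraints are equations (A3).

## B Proof of Proposition 1

Let $K\le\Gamma$ be the number of types, and let $k(z)\in\mathbb R^K$ list the sums of $z$ over the types. Then $Az=\bar Ak(z)$, where $\bar A$ consists of the distinct columns of $A$. We use the integrality of the hypersimplex:

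($*$) If $z\in[0,1]^m$ and $k(z)$ is integral, then $z$ is a convex combination of binary vectors with the same type sums.

**Step 1: an exchange property.** We claim that, for $z\in\mathcal L$ and binary $x\in\mathcal L$, there is a vector $v$ with

$$\|v\|_1\le\Gamma^3,\qquad z-v\in\mathcal L,\qquad x+v\in\mathcal L,\qquad k(z-v)\in\mathbb Z^K. \tag{B.1}$$

The argument is that of Cook et al. [5], applied to type sums. Let $h=k(z)-k(x)$. Consider the pointed cone of those $y\in\mathbb R^K$ for which every nonzero entry of $(y,\bar Ay)$ has the sign of the corresponding entry of $(h,\bar Ah)$. By Cramer's rule and Carathéodory's theorem, $h=\sum_{l\le K}a_ly^l$, where $a_l\ge0$ and the $y^l$ are integer vectors of this cone with $\|y^l\|_\infty\le\Gamma$.

Put $h'=\sum_l(a_l-\lfloor a_l\rfloor)y^l$. Then $\|h'\|_1\le\Gamma^3$, the vector $h-h'$ is integral, and each entry of $(h',\bar Ah')$ lies between zero and the corresponding entry of $(h,\bar Ah)$. Distribute $h'_\tau$ over those $i\in\tau$ for which $z_i-x_i$ has the sign of $h'_\tau$, so that $v_i$ lies between $0$ and $z_i-x_i$. Set the other $v_i$ to zero. This gives (B.1).

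**Step 2: the integrality gap.** Let $z^*$ maximize $w^\intercal z$ over $\mathcal L$, and let $x^*$ maximize it over the binary points of $\mathcal L$. After sorting each type by weight, the best weight for a given type sum is a concave piecewise linear function. So $z^*$ is found from a linear program with $2K$ variables and $O(m+t)$ constraints. The ellipsoid method [12] solves it in time $m(\Gamma\ln 2mW)^{O(1)}$.

Apply (B.1) to $(z^*,x^*)$. Since $w^\intercal(x^*+v)\le w^\intercal z^*$, we have $w^\intercal(z^*-v)\ge w^\intercal x^*$. By ($*$), some binary optimum has type sums within $\ell_1$-distance $\Gamma^3$ of $k(z^*)$. A dynamic program over the types, with partial row sums within $\gamma\Gamma^3$ of those of $k(z^*)$, finds these sums in time $\Gamma^{O(t)}$. If either problem is infeasible or $w^\intercal x^*<C$, then $S=\emptyset$. Otherwise, $x^*\in S$, and we define

$$\Delta=w^\intercal z^*-w^\intercal x^*,\qquad \mathcal P=\{z\in\mathcal L:w^\intercal z\ge C+\Delta\}.$$

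Note that $z^*\in\mathcal P$. The exchange property has two further consequences.

(a) *Every $x\in S$ is within $\ell_1$-distance $\Gamma^3$ of $\mathcal P$.* Apply (B.1) to $(z^*,x)$. By ($*$), $w^\intercal(z^*-v)\le w^\intercal x^*$. Hence $w^\intercal v\ge\Delta$ and $x+v\in\mathcal P$.

(b) *Every $z\in\mathcal P$ is within $\ell_1$-distance $\Gamma^3$ of some $z'\in\mathcal L$ with $k(z')$ integral and $w^\intercal z'\ge C$.* Apply (B.1) to $(z,x^*)$. Since $x^*+v\in\mathcal L$, we have $w^\intercal v\le\Delta$. Take $z'=z-v$.

**Step 3: a lower bound on $Z$.** Let

$$D(z)=\sum_i\Big(z_i\ln\frac{z_i}{p_i}+(1-z_i)\ln\frac{1-z_i}{1-p_i}\Big),\qquad D^*=\min_{z\in\mathcal P}D(z).$$

When its argument changes by $\delta$, the binary entropy changes by at most $\delta\ln(e/\delta)\le\delta\ln m+1/m$. Therefore

$$|D(z)-D(z')|\le\lambda\|z-z'\|_1+1. \tag{B.2}$$

Apply (b) to a minimizer of $D$ on $\mathcal P$, obtaining $z'$. Let $J_0=\lceil\log_2m\rceil$. Applying ($*$) to the fractional part of $2^{J_0}z'$, we round $z'$ to a point $\bar z\in[0,1]^m\cap2^{-J_0}\mathbb Z^m$ with the same type sums, $w^\intercal\bar z\ge C$, and $\|\bar z-z'\|_1\le1$.

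Now round $\bar z$ one bit at a time, as in [20]. For $j=J_0,\dots,1$, add an independent uniform $\pm2^{-j}$ to each coordinate that is an odd multiple of $2^{-j}$. The coordinates evolve as independent martingales, so the final binary vector $Y$ has the product distribution $\bar z$. On its support,

$$\ln\big(\Pr(Y=x)/p(x)\big)=D(\bar z)+\bar\rho^\intercal(x-\bar z)$$

for a vector $\bar\rho$ with $|\bar\rho_i|\le\lambda$.

Call a stage *good* if its sign vector $s$ has $w^\intercal s\ge0$ and, within each type, $\sum s_i=0$ and $|\sum s_i\bar\rho_i|\le2\lambda$. Suppose that all earlier stages were good. The type sums are then integral, so each type has an even number of moving coordinates. Their signs add up to zero with probability at least $1/(m+1)$.

Order these coordinates by $\bar\rho_i$, and shift such a balanced sign vector cyclically. The sum $\sum s_i\bar\rho_i$ averages to zero over the shifts and changes by at most $4\lambda$ per shift. So some shift gives it magnitude at most $2\lambda$. Each type thus meets its conditions with probability at least $(m+1)^{-2}$. These conditions are invariant under $s\mapsto-s$, so the stage is good with probability at least $\frac12(m+1)^{-2K}$.

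If all stages are good, then $Y\in S$ and $|\bar\rho^\intercal(Y-\bar z)|\le2K\lambda$. With (B.2), we obtain

$$Z\ge e^{-D(\bar z)-2K\lambda}\big(2(m+1)^{2K}\big)^{-J_0}\ge e^{-D^*-O(\Gamma^3\lambda^2)}. \tag{B.3}$$

**Step 4: the tilt.** Write $\mathcal P=\{z\in[0,1]^m:Qz\le r\}$, where the integer matrix $Q$ has at most $2t+1$ rows. For $y\ge0$, put $a=-Q^\intercal y$ and

$$\Phi(y)=\min_{z\in[0,1]^m}\big(D(z)+y^\intercal(Qz-r)\big)=-y^\intercal r-\sum_i\ln(1-p_i+p_ie^{a_i}).$$

We use the following form of Hoffman's bound [21, Theorem 10.5]. Suppose that a feasible system in $m$ variables has an integer matrix with subdeterminants at most $\Omega$ in magnitude. Then a point that violates no constraint by more than $\delta$ is within $\ell_\infty$-distance $m\Omega\delta$ of a solution.

Here $\Omega=(t+1)\Gamma W$ is valid. With $R=\lambda m^2\Omega$, the minimax theorem and (B.2) give

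$$\max_{0\le y\le R}\Phi(y)=\min_{z\in[0,1]^m}\big(D(z)+R\|(Qz-r)^+\|_1\big)\ge D^*-1.$$

The ellipsoid method finds $y\ge0$ with $\Phi(y)\ge D^*-2$ using $(t\ln R)^{O(1)}$ evaluations of $\Phi$ and its gradient, each of cost $O(tm)$. For this $y$, set

$$q_i^\circ=\frac{p_ie^{a_i}}{1-p_i+p_ie^{a_i}},\qquad q_i=\Big(1-\frac1{2m}\Big)q_i^\circ+\frac1{4m}.$$

The affine extension of $\ln(q^\circ(x)/p(x))$ is $a^\intercal z-\sum_i\ln(1-p_i+p_ie^{a_i})$, which is at least $\Phi(y)$ on $\mathcal P$. Passing from $q^\circ$ to $q$ lowers it on the cube by at most $-m\ln(1-\frac1{2m})\le1$. The new affine function has coefficients of magnitude at most $\lambda$. By (a), $\ln(q(x)/p(x))\ge D^*-3-\Gamma^3\lambda$ for all $x\in S$. Together with (B.3), this proves (3). □

## C Proof of Lemma 1

At each internal node $v$, designate either child $v'$, and put $\chi_v=|G_{d(v)+1}|\mathbb 1[\tilde Ax_{v'}\equiv c_{v'}]$. For any designation, the designated labels are independent and uniform. Hence, for fixed $x$ and fixed sets $U_u$, the $\chi_v$ are independent with mean one. Also,

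$$\chi=\mathbb 1[x\text{ matches the root}]\prod_v\chi_v.$$

For a designated node $u$, the density of $\nu_u^*$ with respect to $q$ is the product of the $\chi_v$ over the parent of $u$ and the internal nodes of the subtree of $u$. Let $\mathcal A$ be any family of non-root nodes with disjoint subtrees, no two of them siblings. Designating these nodes shows that

$$\mathbb E_{\rm labels}\bigotimes_{u\in\mathcal A}\nu_u^*=\text{the marginal of }q\text{ on the variables of }\mathcal A. \tag{C.1}$$

**One split.** Let $X,X'\sim q$ be independent, and let $\zeta\ne1$ be an $M$th root of unity. Since $|1+\zeta|/2\le\cos(\pi/M)\le1-4/M^2$,

$$\mathbb E\,\Big|\frac{1+\zeta^{X_i-X_i'}}2\Big|\le1-\frac{8q_i(1-q_i)}{M^2}. \tag{C.2}$$

Let $h:\{0,1\}^U\to[0,1]$, let $I$ be a uniform subset of $U$, and let $c$ be uniform in $G=G_{d+1}$. Write $\tilde a_i$ for the columns of $\tilde A$. Expanding in the characters $\theta$ of $G$ and averaging over $c$ and then $I$, we get

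$$\mathbb E_{I,c}\Big|\mathbb E_q\big[h\cdot(|G|\mathbb 1[\tilde Ax_I\equiv c]-1)\big]\Big|^2=\sum_{\theta\ne1}\mathbb E\Big[h(X)h(X')\prod_{i\in U}\frac{1+\theta(\tilde a_i)^{X_i-X_i'}}2\Big].$$

Each $\theta\ne1$ is nontrivial in some coordinate $j=j(\theta)$. Since $\det B$ is coprime to $M_{d+1,j}$, we have $\theta(\tilde a_i)\ne1$ for $i\in\tau_j$. By (C.2), the right-hand side is at most

$$b(U)^2:=\sum_{\theta\ne1}\ \prod_{i\in U\cap\tau_{j(\theta)}}\Big(1-\frac{8q_i(1-q_i)}{M_{d+1,j(\theta)}^2}\Big),$$

which does not depend on $h$. If $M_{d+1,j}>1$, then $2^{-d-1}V_j\ge HM_{d+1,j}^2$. So, if $U$ contains each variable independently with probability at least $2^{-d-1}$,

$$\mathbb E\,b(U)\le n^{t/2}e^{-4H}. \tag{C.3}$$

**Part (i).** Insert the factors $\chi_v$ into $\mathbb E_qf$ in breadth-first order, and consider the step for $v$. The factors of the ancestors of $v$ have product at most $n^{tJ}$. The other earlier factors, whose product we call $\omega$, do not depend on $x_v$. Given $U_v$ and all earlier splits and labels, the split and the designated label at $v$ are uniform.

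Fix the variables outside $U_v$ and apply the bound for one split. The conditional expectation of the absolute change is at most $n^{tJ}b(U_v)\mathbb E_q\omega$. Averaging over the earlier labels replaces $\omega$ by one, and then (C.3) applies. There are fewer than $2n$ steps, so the total expected change is at most a moderate multiple of $e^{-4H}$.

**Part (ii).** Let $\mathcal A$ have depth $d$, and designate its nodes. Let $R$ be the set of variables outside $\mathcal A$. Let $\chi'$ be the product of the $\chi_v$ that do not occur in $\nu^*_{\mathcal A}$. These are the factors of depth at most $d-2$ and those in the subtrees of the other nodes of depth $d$. Let $\Lambda'$ be the $q$-average of $\chi'$ over $x_R$. On the support of $\nu^*_{\mathcal A}$, we have $\Lambda\le\Lambda'$, and hence $\Lambda\mathbb 1[\Lambda>2]\le2|\Lambda'-1|$.

The designated labels in $\nu^*_{\mathcal A}$ are independent of those in $\chi'$. Averaging over the former shows that it suffices to bound $2\,\mathbb E\,\mathbb E_q|\Lambda'-1|$.

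Condition on $R$, that is, on the $d$th turn of every variable's path. Fix the values and the paths of the variables outside $R$, and insert the factors of $\chi'$ as in part (i), starting from the constant function one. No factor belongs to a node of depth $d-1$, so the split of $U_v\cap R$ is still uniform at every step. The fixed variables only translate a uniform label. Unconditionally, $U_v\cap R$ contains each variable independently with probability at least $2^{-d(v)-1}$. So (C.3) again bounds the total by a moderate multiple of $e^{-4H}$. □

## D Proof of Lemma 2

We build a branching program of polynomial width, in the spirit of [11]. It reads the variables of $U$ in order and maintains three numbers: the count $k=\sum x_i$, the integer $\sum\lfloor m\rho_i\rfloor x_i$, and a rounded weight $z$. After adding $w_ix_i$ to $z$, it rounds $z$ upward by sparsifying, separately for each $k$, the $p$-distribution of $z$ on the prefixes with count $k$. We use $\delta=\eta/(8m^2)$, so the width is $(m\lambda/\eta)^{O(1)}$.

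Let $\tilde\psi$ be $\psi$ with the true weight replaced by the final value of $z$. Induction over the layers, together with $M\le m$, gives

$$\tilde\psi\ge\psi,\qquad \mathbb E_p\tilde\psi\le(1+\delta)^m\mathbb E_p\psi\le\Big(1+\frac\eta{4M}\Big)\mathbb E_p\psi. \tag{D.1}$$

A *class* is the set of inputs that reach a given final state. Let $\mathcal E$ be the union of the classes of $q$-probability below $e^{-H}$. The number of classes is moderate, so $q(\mathcal E)\le e^{-H/2}$.

Let $\mathcal M$ be the collection of the conditional distributions of $p$ and of $q$ on the remaining classes. Within a class, $\rho^\intercal x$ varies by at most one. Hence $\mu(x)\le e^{H+1}q(x)$ for all $\mu\in\mathcal M$. With $X,X'\sim\mu$ independent and congruences taken modulo $M$, define

$$Q_\mu(I)=M\Pr\Big(\sum_I(X_i-X_i')\equiv0\Big)-1=\frac1M\sum_r\Big(M\mu\Big(\sum_Ix_i\equiv r\Big)-1\Big)^2.$$

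For a uniform $I\subseteq U$, the character expansion and (C.2) give

$$\mathbb E\,Q_\mu(I)\le Me^{2H+2}e^{-8V(U)/M^2}\le Me^{2-6H}.$$

Also, $\mathbb E(V(I)-V(U)/2)^2\le V(U)/16$. Therefore

$$\frac{(V(I)-V(U)/2)^2}{V(U)}+\frac{4M}{\eta^2}\sum_{\mu\in\mathcal M}Q_\mu(I) \tag{D.2}$$

has expectation below one.

Its conditional expectation, given the membership in $I$ of some of the variables, is computable in polynomial time. The first term is quadratic. For $Q_\mu$, run a dynamic program on two copies of the branching program and one residue modulo $M$. The method of conditional expectations thus finds a set $I$ for which (D.2) is below one.

This set satisfies (8), and $|M\mu(\sum_Ix_i\equiv r)-1|\le\eta/2$ for all $r$ and $\mu\in\mathcal M$. Since $\tilde\psi$ is constant on classes, the left side of (9) is at most

$$M\,\mathbb E_p[\psi\mathbb 1_{\mathcal E}]+\frac\eta2\,\mathbb E_p\tilde\psi+M\,\mathbb E_p[\tilde\psi-\psi].$$

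Now (D.1) gives (9). If $c=-\infty$, then $\tilde\psi=\psi$, and the same argument applies to $q$. □

## E Proof of Theorem 1

**The tree.** Give every left child the label zero. At a node $u$ of depth $d<J$, call $j$ *active* if $M_{d+1,j}>1$. For active $j$, split $U_u\cap\tau_j$ by Lemma 2 with $M=M_{d+1,j}$, sending $I$ to the left child. Split every other type by sorting on $q_i(1-q_i)$ and alternating, which also ensures (8). Below depth $J$, halve the sets until each has at most one variable. The tree has $O(m)$ nodes and depth at most $2J$.

By (8), $|\sqrt{V(I)}-\sqrt{V(U)/2}|\le\sqrt2$, and likewise for $U\setminus I$. Summing a geometric series gives, for every type $\tau$ and every node of depth $d\le J$,

$$\big|\sqrt{V(U_u\cap\tau)}-\sqrt{2^{-d}V(\tau)}\big|\le5.$$

For active $j$, it follows that $\sqrt{V(U_u\cap\tau_j)}\ge\sqrt{2H}M-5\ge\sqrt HM$, so Lemma 2 applies. With (4), it also follows that the variance of row $j$ at $u$ is at most

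$$\Gamma^3\big(\Gamma\sqrt HM_{d,j}+5\big)^2\le4\Gamma^5HM_{d,j}^2.$$

Below depth $J$, the moduli remain one and the variances decrease. So (6) holds under $q$ at every node.

**The error.** Visit the nodes in breadth-first order and build a product $\omega$, initially one. At $u$, first insert the indicator of its window. Then, for each active $j$, insert $M_{d+1,j}\mathbb 1[\tilde A_jx_l\equiv0\bmod M_{d+1,j}]$, where $l$ is the left child. Let $s=O(tm)$ bound the number of insertions, and use $\eta=\epsilon/(20s)$ in Lemma 2.

Let $\omega_v$ be the product of the factors inserted so far at $v$ and its descendants, and let $Y=\mathbb E_p[\mathbb 1_S\omega]$. We show inductively that $Y\le2Z$ and $\mathbb E_q\omega_v\le2$ for all $v$.

Let $u$ be the current node, let $v$ be $u$ or an ancestor of $u$, and let $\mathcal E$ be an event that depends only on $x_u$. The factors on the path from $v$ to $u$ have product at most $m^{tJ}$. The other factors of $\omega_v$ belong to at most $2J$ subtrees off this path, whose variable sets are disjoint from each other and from $U_u$. By independence and the induction hypothesis,

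$$\mathbb E_q[\omega_v\mathbb 1_{\mathcal E}]\le m^{tJ}4^Jq(\mathcal E). \tag{E.1}$$

By (3), $\mathbb E_p[\mathbb 1_S\omega\mathbb 1_{\mathcal E}]$ is then at most a moderate multiple of $Zq(\mathcal E)$. So, by (6), inserting a window lowers $Y$ by at most $e^{-H/4}Z$. It does not increase any $\mathbb E_q\omega_v$.

For an active $j$, fix the variables outside $U_u\cap\tau_j$. The remaining variables share the column $(\det B)e_j$. The earlier factors therefore depend on them only through their count; this includes the factors for other rows at $u$. By (A3), $\mathbb 1_S\omega$ has the form of $\psi$ in Lemma 2, and $\omega_v$ has this form with $c=-\infty$. Since $\det B$ is invertible modulo $M$, the new factor is $M\mathbb 1[\sum_Ix_i\equiv r]$ for some $r$.

Apply (9), average over the fixed variables, and use (E.1). We find that $Y$ changes by at most $(2\eta+e^{-H/4})Z$, and each $\mathbb E_q\omega_v$ by at most $2\eta+e^{-H/4}$. Since $s(2\eta+e^{-H/4})\le\epsilon/5$, the induction is complete, and at the end $|Y-Z|\le\epsilon Z/5$.

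**The computation.** The final $Y$ is a known constant times the $p$-probability of those $x\in S$ that match every node and lie in every window. For each node and each of its $H^{O(t)}$ matching states in the window, store the $p$-distribution of $w^\intercal x_u$ on the assignments that have this state and meet all conditions in the subtree. Compute these lists by convolving the children's lists over all pairs of states, summing, and sparsifying with $\delta=\Theta(\epsilon/m)$.

Relative errors in upper tails multiply under convolution. For a suitable constant in $\delta$, the upper tail at $C$ of the root list for state $\tilde b$ therefore determines $Y$ within a factor $1+\epsilon/5$. Each list has length $O(m^2\lambda/\epsilon)$. Including Proposition 1 and Lemma 2, the time is $H^{O(t)}(m\epsilon^{-1}\ln 2W)^{O(1)}$. The stated bound follows from $\ln(4mT/\epsilon)\le\ln(4T)\ln(em/\epsilon)$ and $(\ln y)^k\le k^ky$ for $y\ge1$. □

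## F Proof of Theorem 2

Fix a piece and a function $g$. It suffices to prove that the output of Algorithm 1, applied to $g$, differs from $\mathbb E_q[fg]$ in expected absolute value by at most

$$O\big(\kappa H^{3/2}JN^{-1/2}+e^{-H/2}\big)\,Z. \tag{F.1}$$

Summing over the $H^{O(t)}$ pieces, and adding $e^{-H}Z$ for the points in no piece, then gives the error bound for a suitable $N=H^{O(t)}\epsilon^{-2}$.

**Step 1: the running estimate.** At any time, the algorithm holds measures $\nu_u$ at the nodes of one depth. Define the *value* of a function by merging these measures exactly up to the root, integrating the function, and dividing by $|G_0|$. Let $Y$ and $Y^+$ be the values of $fg$ and $f^+$.

Merging preserves values, resampling preserves their expectations, and pruning lowers the values of nonnegative functions. Initially $Y=Y_0:=\mathbb E_q[fg\chi]$, and $Y^+$ has expectation $\mathbb E_qf^+\le Z$. The final $Y$ is the output applied to $g$. By Lemma 1(i),

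$$\mathbb E|Y_0-\mathbb E_q[fg]|\le e^{-2H}Z. \tag{F.2}$$

Each block has a single state, and resampling preserves its mass. By induction, we have:

(D) Every state has at most as much mass under $\nu_u$ as under $\nu_u^*$.

Let $\mathcal G$ be the event, determined by the labeled tree, that $|\nu_u^*|\le e^H$ for all $u$ and that every half-level satisfies

$$|\nu^*_{\mathcal A}|\le e^H,\qquad \nu^*_{\mathcal A}(\Lambda\mathbb 1[\Lambda>2])\le e^{-2H}.$$

By (C.1), the bound $\mathbb E|\nu^*_{\rm root}|\le|G_0|$, Lemma 1(ii), and Markov's inequality, $\Pr(\mathcal G^c)\le e^{-H/2}$. Given the labeled tree, the expected output is at most $Y_0$. So, by (F.2), the event $\mathcal G^c$ contributes $O(e^{-H/2}Z)$ to the error. On $\mathcal G$, property (D) shows that the algorithm does not stop early.

**Step 2: pruning.** Consider first the points deleted at $u$ for violating (5) or a bound on $\phi$. The loss is at most the value of $f$ times the indicator of the violation. This value is a supermartingale, and $\chi$ has mean one over the labels on the support of $f$. So the expected loss is at most $\|f\|_\infty$ times the probability of a violation when $y\sim q$ and $U_u$ is random.

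With $U_u$ random, the sum in (5) has independent centered terms and variance at most $\Gamma^32^{-d}V_j$. By (4), the bound (6) applies. Hoeffding's inequality bounds the probability of each violation for $\phi$ by $2e^{-2H}$.

Next, deleting a point of mass below $e^{-H}$ at $u$ costs at most $e^{-H}\|f\|_\infty\prod_v|\nu_v^*|$, by (7) and (D). Here $v$ ranges over the siblings of the nodes on the path from $u$ to the root. Given the sets $U_u$, this product has mean one by (C.1). The number of points is bounded by a moderate number (Step 5), except initially at a leaf, where it is $2^{|U_u|}$ and has mean at most $e$.

Since $\|f\|_\infty/Z$ is moderate, the expected loss from all pruning is at most $e^{-H/2}Z$.

**Step 3: resampling one node.** We work on $\mathcal G$, and may assume that no $\nu_u$ is zero. Write $Y=\nu_u(h_u)$ and $Y^+=\nu_u(h_u^+)$, where $h_u(y_u)$ and $h_u^+(y_u)$ are the values obtained when $\nu_u$ is replaced by a unit mass at $y_u$. The factors in (7) depend only on states. So (11) gives $h_u(y_u)\le\kappa h_u^+(y_u')$ whenever $y'_u$ dominates $y_u$.

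A block created by BLOCK has mass at most $2F(y_u)$ for each of its points, and all points counted in $F(y_u)$ dominate $y_u$. For a product block, apply this to both factors. Within a stratum, each $\phi_k$ varies by less than one, so the resulting pairs dominate the given pair. In both cases, for $y_u$ in a block $\mathcal B$,

$$\nu_u(\mathcal B)\le4\,\nu_u\{y_u':y_u'\text{ dominates }y_u\},\qquad\text{and hence}\qquad\nu_u(\mathcal B)\,h_u(y_u)\le4\kappa Y^+.$$

For $h\ge0$, put $\bar h=\nu_u(h)/|\nu_u|$ and $\mathcal D_u(h)=\nu_u\big((\sqrt h-\sqrt{\bar h})^2\big)$. We have $\nu_u(\mathcal B)\bar h_u\le Y\le\kappa Y^+$. Since $(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2$, the variance of $Y$ caused by resampling $u$ is at most

$$\frac1N\sum_{\mathcal B}\nu_u(\mathcal B)\int_{\mathcal B}(h_u-\bar h_u)^2d\nu_u\le\frac{10\kappa Y^+}N\,\mathcal D_u(h_u). \tag{F.3}$$

**Step 4: resampling a level.** We claim that, at all times,

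$$\sum_{u:\,d(u)=d}\mathcal D_u(h_u)\le4HY+3Z. \tag{F.4}$$

The functional $\mathcal D_u$ is convex and positively homogeneous, and hence subadditive. Also, $\mathcal D_u(h)\le2\nu_u(h)$, which settles $d=0$.

For $d\ge1$, fix a half-level $\mathcal A$ of depth $d$. By (7), its density $\Lambda$ depends only on the states of the nodes in $\mathcal A$. Split $fg$ into its parts on $\{\Lambda\le2\}$ and on $\{\Lambda>2\}$. This splits $Y=Y'+Y''$ and $h_u=h_u'+h_u''$. By (D) and the definition of $\mathcal G$, $Y''\le\|f\|_\infty e^{-2H}$. Therefore

$$\sum_{u\in\mathcal A}\mathcal D_u(h_u'')\le2|\mathcal A|Y''\le Z/2.$$

If $Y'=0$, all $\mathcal D_u(h'_u)$ vanish. Otherwise, normalize the terms of $Y'$ to a probability distribution, and let $\mu$ be its marginal on the variables of $\mathcal A$. Put $\hat\nu_u=\nu_u/|\nu_u|$. By (D), the density of $\mu$ with respect to $\bigotimes_{\mathcal A}\hat\nu_u$ is at most

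$$2\|f\|_\infty|\nu^*_{\mathcal A}|/Y'\le e^{2H}Z/Y'.$$

The marginal $\mu_u$ has density $h_u'/\bar h_u'$ with respect to $\hat\nu_u$, so $\mathcal D_u(h'_u)=Y'\sum(\sqrt{\mu_u}-\sqrt{\hat\nu_u})^2$. This last sum is at most the relative entropy $\mathrm{KL}(\mu_u\|\hat\nu_u)$. Relative entropy with respect to a product distribution is superadditive. Thus

$$\sum_{u\in\mathcal A}\mathcal D_u(h_u')\le Y'\,\mathrm{KL}\Big(\mu\,\Big\|\bigotimes_{\mathcal A}\hat\nu_u\Big)\le Y'\ln\frac{e^{2H}Z}{Y'}\le2HY+Z.$$

Adding the bounds for the two half-levels proves (F.4).

The algorithm has $O(J)$ rounds of resampling. Within a round, the nodes are resampled independently, so we may reveal them in a uniformly random order. Suppose that $k$ nodes remain. By (F.3), (F.4), and $Y\le\kappa Y^+$, the next increment of $Y$ has conditional variance at most

$$\frac{40\kappa^2H(Y^++Z)^2}{kN}.$$

Let $Y^*$ be the maximum of $Y^+$ over the run. The resampling increments form a martingale whose conditional variances add up to

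$$\Sigma=O(\kappa^2HJ^2/N)\,(Y^*+Z)^2.$$

A martingale that starts at zero has expected absolute final value $O(\mathbb E\sqrt\Sigma)$, where $\Sigma$ is the sum of the conditional variances of its increments [1].

It remains to bound $Y^*$. The process $Y^+$ is a nonnegative supermartingale with initial expectation at most $Z$, so $\Pr(Y^*>a)\le Z/a$. On $\mathcal G$, property (D) gives $Y^*\le\|f^+\|_\infty e^H\le e^{2H}Z$. Integrating, $\mathbb E[Y^*\mathbb 1_{\mathcal G}]\le(2H+1)Z$. The expected resampling error on $\mathcal G$ is therefore $O(\kappa H^{3/2}JN^{-1/2})Z$. With Steps 1 and 2, this proves (F.1).

**Step 5: running time.** We have $\|\phi_0\|_u\le\lambda\sqrt{|U_u|}$, and $\|\phi_j\|_u\le\sqrt2$ for $j\ge1$. After pruning, node $u$ thus has at most $H^{O(t)}\sqrt{1+|U_u|}$ strata. Cumulative masses lie in $[e^{-H},e^H]$, so each stratum has $O(H)$ blocks.

A merge therefore has at most

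$$H^{O(t)}\sqrt{(1+|U_l|)(1+|U_r|)}\le H^{O(t)}(1+|U_u|)$$

product blocks, and a draw from such a block consists of one draw from each factor. A point stores its state, its weight $w^\intercal y_u$, its value of $\phi$, and pointers to its two parts. These data determine $f$ at the root. Including sorting, the work at $u$ is $H^{O(t)}N(1+|U_u|)$.

Enumerating and sorting a leaf adds $H^{O(1)}4^{|U_u|}$ operations, and $\mathbb E\,4^{|U_u|}=(1+3\cdot2^{-J})^n\le e^3$. Since $\sum_u(1+|U_u|)=O(nJ)$, one piece takes expected time $H^{O(t)}m\epsilon^{-2}$. Summing over the pieces and adding the time of Proposition 1 completes the proof. □
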